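\documentclass[3p,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\setlist[enumerate]{label=\textit{(\roman*)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hx}{\hat{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}

\title{A short convergence proof for the fixed-point proximal gradient method on box-constrained QP problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An iteration bound for an embedded optimization solver has to account for the rounding errors of the hardware.
For strongly convex QP problems with box constraints, Krupa, Inverso, Tribastone and Bemporad proved that the proximal gradient method in fixed-point arithmetic converges linearly, in distance and in objective value, until it reaches a small ball around the solution.
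This article gives a short, self-contained proof of their theorem.
We write the projection inequality at the solution and estimate it once, keeping a nonnegative term that the usual contraction argument discards. That term controls the objective value.
The proof also strengthens the theorem: outside the same ball, the textbook bounds for exact arithmetic hold with unchanged constants.
We then recover the guarantees at termination and evaluate the bounds on the model predictive controller studied by those authors.
\end{abstract}

\end{frontmatter}

\section{Introduction} \label{sec:intro}

A linear model predictive controller (MPC) solves a quadratic programming (QP) problem at every sample time, often on a processor that only supports fixed-point numbers.
Before it is deployed, one needs to know how many solver iterations are enough and how accurate the last iterate will be.
The proof of these bounds is part of the certificate, so it should be easy to audit.

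Many analyses of inexact first-order methods bound the objective at an average of the iterates.
This is the case for the non-accelerated proximal gradient method (PGM) on convex problems in \citet[Proposition~1]{schmidt} and \citet[Theorem~1]{hamadouche}.
Such an average is inconvenient to compute in fixed-point arithmetic.

\citet{krupa} certify the last iterate of the PGM for strongly convex QP problems with box constraints.
Their main result, Theorem~2 of that article, bounds both the distance to the solution $x^*$ and the objective gap.
Its proof adapts the function-value analysis of \citet[Theorems~10.16 and~10.29]{beck}.
It builds a strongly convex model of the objective, identifies the scaled rounding error as a subgradient of the model, and relates the model to the objective through the descent lemma and strong convexity.

For the distance alone there is a shorter, well-known route: the gradient step is a contraction and the projection is non-expansive.
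See \citet[Theorem~11.5]{garrigos} for the exact method and \citet[Proposition~3]{schmidt} for the distance bound with errors.
A bound on the distance does not give the required bound on the objective, however.
When constraints are active, the objective gap contains the term $\ip{\nabla f(x^*)}{x-x^*}$, which can be of first order in the distance.

In this article we prove both bounds with the ingredients of the contraction argument.
The first-order term already occurs in that argument, with a favorable sign, and we keep it.
Neither the term nor the idea of keeping it is new.
\citet[\S3]{bredies} split the objective gap into this term and a Taylor remainder, and \citet{malitsky} carries a term of the same kind alongside the squared distance when analyzing a projection method for variational inequalities.
Our contribution is the resulting proof of the fixed-point theorem, which has the following features:
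\begin{enumerate}
\item It uses no model function, subdifferential or descent lemma, and it relies on no cited result. The whole argument is in \ref{app:proof}.
\item It removes the factor by which rounding degrades the rate in \citet{krupa}, without any additional hypothesis.
\item Its one lemma also yields the guarantees at termination.
\end{enumerate}

\noindent\textbf{Notation:}
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm of $\R^n$, and $I$ for the identity matrix.
Inequalities, minima and maxima of vectors are componentwise.
For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.
A hat marks a quantity computed in fixed-point arithmetic.
We take $0^0=1$.

\section{Proximal gradient method in exact arithmetic} \label{sec:exact}

Let $\cX\doteq\{x\in\R^n:\ell\le x\le u\}$, with $\ell\le u$, and consider the problem
\begin{equation} \label{eq:QP} \tag{$\mathcal{P}$}
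\min_{x\in\cX}\; f(x)\doteq\frac12x^\top Qx+c^\top x,
\end{equation}
where $Q$ is symmetric and $\sigma I\preceq Q\preceq LI$ for some $0<\sigma\le L$.
Its unique solution is $x^*$, and $f^*\doteq f(x^*)$.
The data may range over a family of problems, provided that $\sigma$ and $L$ are valid for all of them. The results below then apply to every member of the family.

Throughout, the step size satisfies $0<\rho\le L^{-1}$, so that $0<\rho\sigma\le1$.
The exact PGM is the iteration $x^{k+1}=\cT_\rho(x^k)$, where
\begin{equation*}
\cT_\rho(x)\doteq\Pi\big(x-\rho\nabla f(x)\big),\qquad \Pi(z)\doteq\min\{u,\max\{\ell,z\}\}.
\end{equation*}
We quote its textbook guarantee for comparison only.

\begin{theorem}[{\citealp[Theorem~10.29]{beck}}] \label{theo:exact}
The iterates of the exact PGM started at $x^0\in\cX$ satisfy
\begin{enumerate}
\item $\|x^k-x^*\|^2\le(1-\rho\sigma)^k\|x^0-x^*\|^2$ for $k\ge0$,
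\item $f(x^k)-f^*\le\dfrac1{2\rho}(1-\rho\sigma)^k\|x^0-x^*\|^2$ for $k\ge1$.
\end{enumerate}
\end{theorem}

\section{Convergence under fixed-point arithmetic} \label{sec:fp}

We adopt the setting of \citet{krupa}.
The problem data, $\rho$ and the starting point $\hx^0\in\cX$ are representable in the chosen format, and the integer part is long enough to exclude overflow.
Let $\hat g_\rho(\hx)$ be the value that the processor returns for $\rho\nabla f(\hx)$.
The fixed-point PGM repeats the update
\begin{equation*}
\hx^{k+1}\gets\min\{u,\max\{\ell,\hx^k-\hat g_\rho(\hx^k)\}\}.
\end{equation*}
It stops at an iteration limit, or earlier if the computed value of $\|\hx^{k+1}-\hx^k\|^2$ falls below a tolerance.

\begin{definition} \label{def:Omega}
The error bound $\Omega\ge0$ is any number such that $\|\rho\nabla f(\hx)-\hat g_\rho(\hx)\|\le\Omega$ for every representable $\hx\in\cX$ and every problem in the family.
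\end{definition}

Without overflow, fixed-point subtractions and comparisons are exact.
Setting $v^k\doteq\rho\nabla f(\hx^k)-\hat g_\rho(\hx^k)$, we therefore have
\begin{equation} \label{eq:rec}
\hx^0\in\cX,\qquad \hx^{k+1}=\Pi\big(\hx^k-\rho\nabla f(\hx^k)+v^k\big),\qquad\|v^k\|\le\Omega.
\end{equation}
Nothing else about the arithmetic is needed, and our results hold for every finite or infinite sequence satisfying \eqref{eq:rec}.
The main one says that Theorem~\ref{theo:exact} remains true outside a ball of radius $2\Omega/(\rho\sigma)$.

\begin{theorem} \label{theo:main}
Let $\{\hx^k\}$ satisfy \eqref{eq:rec}, and suppose that $\|\hx^m-x^*\|\ge2\Omega/(\rho\sigma)$ for some index $m$. Then
\begin{enumerate}
\item $\|\hx^k-x^*\|^2\le(1-\rho\sigma)^k\|\hx^0-x^*\|^2$ for $0\le k\le m$,
\item $f(\hx^k)-f^*\le\dfrac1{2\rho}(1-\rho\sigma)^k\|\hx^0-x^*\|^2$ for $1\le k\le m$.
\end{enumerate}
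\end{theorem}

\begin{proof}\renewcommand{\qedsymbol}{}
The proof is given in \ref{app:proof}.
\end{proof}

The case $\Omega=0$ is Theorem~\ref{theo:exact}.
The theorem of Krupa et al.\ follows by enlarging the constants.

\begin{corollary}[{\citealp[Theorem~2]{krupa}}] \label{cor:krupa}
Let $\{\hx^k\}$ satisfy \eqref{eq:rec}, let $\epsilon\rho\sigma>4\Omega$, and put $C\doteq(1-\rho\sigma)/(1-4\Omega\epsilon^{-1})$.
Whenever $\|\hx^{k+1}-x^*\|\ge\epsilon/2$, we have
\begin{enumerate}
\item $\|\hx^j-x^*\|^2\le C^j\|\hx^0-x^*\|^2$ for $0\le j\le k+1$,
\item $f(\hx^j)-f^*\le\dfrac{1-4\Omega\epsilon^{-1}}{2\rho}\,C^j\|\hx^0-x^*\|^2$ for $1\le j\le k+1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $\epsilon/2>2\Omega/(\rho\sigma)$, Theorem~\ref{theo:main} applies with $m=k+1$.
It remains to note that $(1-\rho\sigma)^j=(1-4\Omega\epsilon^{-1})^jC^j$ and $0<1-4\Omega\epsilon^{-1}\le1$.
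\end{proof}

Theorem~\ref{theo:main} does not say that rounding has no effect.
The tight factor for the squared distance in exact arithmetic is $(1-\rho\sigma)^2$ \citep[Theorem~2.1]{taylor}.
Outside the ball, the rounding error fits in the margin between that factor and $1-\rho\sigma$.

\begin{remark} \label{rem:compare}
The proof of \citet{krupa} passes through the inequality
\begin{equation*}
2\rho\big(f(\hx^{k+1})-f^*\big)+\|\hx^{k+1}-x^*\|^2\le(1-\rho\sigma)\|\hx^k-x^*\|^2+2\ip{v^k}{\hx^{k+1}-x^*}.
\end{equation*}
Its derivation can be shortened by dropping the model function.
One then adds the projection inequality, the descent lemma between $\hx^k$ and $\hx^{k+1}$, and strong convexity between $\hx^k$ and $x^*$, and cancels $\|\hx^{k+1}-\hx^k\|^2$ with the three-point identity.
Our proof does not need this inequality, and the step $\hx^{k+1}-\hx^k$ never appears in it.
It uses the three facts that the contraction argument needs for the distance alone: the projection inequality, the optimality of $x^*$, and the norm of $I-\rho Q$.
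The objective bound costs one more line, the expansion of $f$ at $x^*$.
\end{remark}

\section{Obtaining guarantees at termination} \label{sec:termination}

This section is not needed for Theorem~\ref{theo:main} or Corollary~\ref{cor:krupa}.
It shows that Lemma~\ref{lemma:basic} of \ref{app:proof}, whose notation we use in the proofs, also covers the two ways in which the algorithm can stop.

The first result applies at the iteration limit, whether or not the iterates have entered the ball.
For $\rho=L^{-1}$, its distance bound is a case of \citet[Proposition~3]{schmidt}.

\begin{theorem} \label{theo:budget}
Let $\{\hx^k\}$ satisfy \eqref{eq:rec} and put $B_k\doteq(1-\rho\sigma)^k\|\hx^0-x^*\|+\Omega/(\rho\sigma)$.
Then $\|\hx^k-x^*\|\le B_k$ and $f(\hx^k)-f^*\le B_k^2/(2\rho)$ for every $k\ge1$.
\end{theorem}

\begin{proof}
By \eqref{eq:step},
\begin{equation*}
r_{k+1}^2+2h_{k+1}\le2(ar_k+\Omega)r_{k+1}-r_{k+1}^2\le(ar_k+\Omega)^2.
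\end{equation*}
Since $r_0\le B_0$, $aB_k+\Omega=B_{k+1}$ and $h_k\ge0$, induction gives $r_k^2+2h_k\le B_k^2$ for $k\ge1$.
Both claims follow from \eqref{eq:gap}.
\end{proof}

The second result applies when the exit test is met.
Krupa et al.\ compute, by formal verification, constants $\delta$, $\omega$ and $\Theta$ such that
\begin{equation} \label{eq:exit}
\|\hx^k-\cT_\rho(\hx^k)\|\le\delta,\qquad\|\hx^{k+1}-\cT_\rho(\hx^k)\|\le\omega,\qquad\|\hx^k-\hx^{k+1}\|\le\Theta
\end{equation}
in that event.
The next statement implies their Theorem~3, which has the larger constant $(\rho^{-1}+L)/\sigma$ in place of $1/(\rho\sigma)$ and an extra term $\Theta^2/(2\rho)$ in the objective bound.

\begin{theorem} \label{theo:exit}
Let $\{\hx^k\}$ satisfy \eqref{eq:rec}, suppose that \eqref{eq:exit} holds at index $k$, and put $E\doteq\omega+\delta/(\rho\sigma)$.
Then $\|\hx^{k+1}-x^*\|\le E$ and $f(\hx^{k+1})-f^*\le\rho^{-1}(\Theta+\Omega)E$.
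\end{theorem}

\begin{proof}
Substituting $e^k=e^{k+1}+(\hx^k-\hx^{k+1})$ in the first inequality of \eqref{eq:step} and using $\|I-\rho Q\|\le1$ gives
\begin{equation} \label{eq:residual}
\rho\ip{Qe^{k+1}}{e^{k+1}}+h_{k+1}\le\big(\|\hx^k-\hx^{k+1}\|+\|v^k\|\big)r_{k+1}.
\end{equation}
By \eqref{eq:gap} and $Q\succeq\sigma I$, the left side is at least $\rho\sigma r_{k+1}^2$ and also at least $\rho(f(\hx^{k+1})-f^*)$.
The exact step from $\hx^k$ is an instance of \eqref{eq:rec} with $v^k=0$. Applied to it, the first lower bound gives $\|\cT_\rho(\hx^k)-x^*\|\le\delta/(\rho\sigma)$.
For the actual step, the triangle inequality then gives $r_{k+1}\le E$, and the second lower bound in \eqref{eq:residual} gives the objective estimate.
\end{proof}

\section{Numerical case study} \label{sec:case}

We evaluate the bounds on the MPC controller for three masses connected by springs in \citet[\S5]{krupa}, which uses $21$ fractional bits.
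We take the reported constants as given, without repeating their verification:
\begin{equation*}
L=4.9645,\qquad\sigma=0.3532,\qquad\Omega=1.711\cdot10^{-6},\qquad\epsilon=6.8949\cdot10^{-4}.
\end{equation*}
The step size is $L^{-1}$ rounded down, so $\rho\sigma\approx0.071145$.
The feasible set is $[-0.5,0.5]^4$. We start at the origin, so that $\|\hx^0-x^*\|\le1$.

This choice reproduces the two iteration counts reported there for reaching distance $\epsilon/2\approx3.45\cdot10^{-4}$, namely $250$ in fixed-point arithmetic and $217$ in exact arithmetic.
By Theorem~\ref{theo:main}, $217$ iterations are also enough in fixed-point arithmetic.
Theorem~\ref{theo:budget} reduces the count further.
If the update is run $110$ times with no exit test, then
\begin{equation*}
\|\hx^{110}-x^*\|\le3.3\cdot10^{-4},\qquad f(\hx^{110})-f^*\le2.6\cdot10^{-7}.
\end{equation*}
The only rounding-error bound that must be verified for this guarantee is $\Omega$.

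\section{Conclusions} \label{sec:conclusions}

The linear convergence of the fixed-point PGM on box-constrained QP problems follows from one estimate of the projection inequality at the solution.
Keeping the first-order term in that estimate yields the distance and objective bounds together, with the constants of the textbook result for exact arithmetic.
The same inequality gives the guarantees at termination.

\appendix
\section{Auxiliary lemma and proof of the main theorem} \label{app:proof}

For a sequence satisfying \eqref{eq:rec}, write
\begin{equation*}
a\doteq1-\rho\sigma\in[0,1),\qquad e^k\doteq\hx^k-x^*,\qquad r_k\doteq\|e^k\|,\qquad h_k\doteq\rho\ip{\nabla f(x^*)}{e^k}.
\end{equation*}
The lemma expresses the objective gap and the projection inequality in these variables.

\begin{lemma} \label{lemma:basic}
For every $k\ge0$,
\begin{gather}
h_k\ge0,\qquad 2\rho\big(f(\hx^k)-f^*\big)=\rho\ip{Qe^k}{e^k}+2h_k\le r_k^2+2h_k, \label{eq:gap}\\
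r_{k+1}^2+h_{k+1}\le\ip{(I-\rho Q)e^k+v^k}{e^{k+1}}\le(ar_k+\Omega)\,r_{k+1}. \label{eq:step}
\end{gather}
\end{lemma}

\begin{proof}
The function $t\mapsto f(x^*+te^k)$ attains its minimum over $[0,1]$ at $t=0$, so $h_k\ge0$.
The rest of \eqref{eq:gap} is the expansion of the quadratic $f$ at $x^*$, together with $\rho Q\preceq I$.

Every $z\in\R^n$ satisfies the projection inequality $\ip{z-\Pi(z)}{\Pi(z)-x^*}\ge0$.
Indeed, in coordinate $i$ both factors are nonnegative if $z_i>u_i$, both are nonpositive if $z_i<\ell_i$, and the first is zero otherwise.
Take $z=\hx^k-\rho\nabla f(\hx^k)+v^k$. Since $\Pi(z)=\hx^{k+1}$ and $\nabla f(\hx^k)=\nabla f(x^*)+Qe^k$, the inequality reads
\begin{equation*}
\ip{(I-\rho Q)e^k+v^k-\rho\nabla f(x^*)-e^{k+1}}{e^{k+1}}\ge0.
\end{equation*}
This is the first inequality in \eqref{eq:step}.
The second follows from Cauchy--Schwarz, because the eigenvalues of the symmetric matrix $I-\rho Q$ lie in $[0,a]$.
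\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Suppose that $r_{k+1}\ge2\Omega/(\rho\sigma)$, that is, $2\Omega\le(1-a)r_{k+1}$.
Then \eqref{eq:step} gives
\begin{equation*}
2r_{k+1}^2+2h_{k+1}\le2ar_kr_{k+1}+2\Omega r_{k+1}\le a\,(r_k^2+r_{k+1}^2)+(1-a)\,r_{k+1}^2,
\end{equation*}
which simplifies to
\begin{equation} \label{eq:key}
r_{k+1}^2+2h_{k+1}\le a\,r_k^2.
\end{equation}
As $h_{k+1}\ge0$, this implies $r_k\ge r_{k+1}$, so the supposition passes from index $k+1$ to index $k$.
It holds at index $m$, and hence \eqref{eq:key} holds for all $k<m$.
Iterating $r_{k+1}^2\le ar_k^2$ gives $r_k^2\le a^kr_0^2$ for $0\le k\le m$, which is claim~\textit{(i)}.
For $1\le k\le m$, \eqref{eq:gap} and \eqref{eq:key} give $2\rho(f(\hx^k)-f^*)\le ar_{k-1}^2\le a^kr_0^2$, which is claim~\textit{(ii)}.
\end{proof}

\end{document}
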